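# Turning a Bounded Q-Error into Near-Optimal Plans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cardinality estimates with q-error $q$ are known to yield a plan that costs at most $q^4$ times the optimal cost OPT. We show that this loss can be removed in a planning time sublinear in OPT. Our assumption is that a known bound $q$ also holds when selections are added to at most $k\ge1$ of the $n$ relations.

(1) A randomized optimizer finds a $(1+\varepsilon)$-optimal plan in time $2^{O(n)}\mathrm{poly}(q,1/\varepsilon,\log \mathrm{OPT})\cdot \mathrm{OPT}^{1-k/(n-1)}$. This holds for arbitrary data and join predicates, bushy plans, and bounded-degree polynomial cost functions that charge for the work of a join.

(2) For black-box predicates and nested loop costs, the exponent is optimal for every $k$, even if we only ask for a fixed factor below $q$.

For $k=1$ and estimators that sum point estimates, we prove two further results. The guarantee survives arbitrarily large underestimates on a small fraction of each intermediate result. If there are no such outliers, tree-shaped equi-join queries need a planning time only logarithmic in the data size.

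## 1. INTRODUCTION

A cost-based optimizer is only as good as the sizes it is given. Moerkotte, Neumann, and Steidl [12] made this precise. If every intermediate result size is estimated within a factor $q$, then, under sort merge or Grace hash join costs, the chosen plan is within a factor $q^4$ of the best one. This theorem is the standard justification for the q-error. But already at $q=10$ it permits a factor of 10,000.

The optimizer could also consult the data. Computing exact sizes, however, can cost more than running the query. Uniform sampling is cheap, but it misses the few tuples that may determine the size of a join [3]. We would like to let the coarse estimates tell us where to look. This raises a first question:

**Q1** Which estimates must have a bounded q-error for this to work?

Given an answer, we can ask what it buys:

**Q2a** Can we find a nearly optimal plan in much less time than it takes to execute it?

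**Q2b** What is the least time that suffices?

**Q2c** Does the guarantee survive if a few estimates are very bad?

Finally, we need a method:

**Q3** How can coarse estimates be refined into accurate ones?

Section 2 answers Q1 with the *q-error of order $k$*, which covers subqueries with additional selections on at most $k$ relations. The hypothesis of [12] is order 0.

Section 3 answers Q2a–c. For fixed $n$, $q$, and $\varepsilon$, and up to logarithms, a $(1+\varepsilon)$-optimal plan can be found in time

$$\mathrm{OPT}^{\,1-k/(n-1)},$$

and no smaller exponent works for all queries. Order 0 allows no asymptotic saving. Order 1 already makes planning polynomially cheaper than execution, and each further order saves the same factor again. No independence, uniformity, or acyclicity is assumed. The endpoint $k=n-1$ is essentially the self-reducibility theorem of Sinclair and Jerrum [13]. Our contribution is the range below it, where the estimator cannot guide a search all the way to a result tuple.

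Section 4 gives the refinement algorithm (Q3), and Section 5 treats examples, including tree queries. Related work and open problems follow in Sections 6 and 7. As in [12], the guarantees are conditional on the quality of the estimator. We do not construct estimators.

## 2. DEFINING THE Q-ERROR OF ORDER K

**Queries.** A query joins nonempty relations $R_1,\dots,R_n$, each with at most $N\ge2$ tuples, under arbitrary predicates. Its own selections have already been applied. The tuples of each relation carry row numbers.

For $X\subseteq\{1,\dots,n\}$, a *tuple over $X$* is an element of $\prod_{i\in X}R_i$. Let $J_X$ be the set of those that satisfy all predicates referring only to $X$, and let $s_X=|J_X|$. We write $u_Y$ for the restriction of $u$ to $Y$, and $ab$ for the concatenation of $a$ and $b$.

**Estimators.** For a tuple $z$ over $B\subseteq X$, its *frequency* is

$$f_X(z)=|\{u\in J_X: u_B=z\}|.$$

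A *box* over $B$ is a product $E=\prod_{i\in B}E_i$. Each $E_i\subseteq R_i$ is given by a range of row numbers and possibly by exact matches on join attributes. Thus $f_X(E)=\sum_{z\in E}f_X(z)$ is the size of the subquery $X$ with selections added to the relations in $B$. An estimator returns a value $\hat f_X(E)$.

DEFINITION 2.1. *An estimator has* q-error of order $k$ *at most $q$ if*

$$f_X(E)/q\le \hat f_X(E)\le q\,f_X(E)$$

*for all $X$ and all boxes $E$ over at most $k$ relations of $X$. It is* additive *if $\hat f_X(E)=\sum_{z\in E}\hat f_X(z)$ for these boxes.*

The range estimates in [12, Sec. 2] are additive. We require no consistency between different sets $B$ or $X$. A finite q-error forces empty results to be recognized exactly. Section 3.3 drops this demand for $k=1$.

**Plans and costs.** A plan is a binary join tree, and we identify each node with its set of relations. The join of $Y$ and $Z$ is an *equi-join* if all predicates that become applicable there equate an attribute of $Y$ with one of $Z$. Put

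$$p(Y,Z)=\begin{cases}s_{Y\cup Z}&\text{for an equi-join,}\\ s_Ys_Z&\text{otherwise.}\end{cases}$$

This is the number of pairs inspected by a hash join or a nested loop join, respectively. A plan is *$T$-bounded* if each leaf has at most $T$ tuples and each join has $p(Y,Z)\le T$. All its nodes then have size at most $T$.

The cost $C(P)$ of a plan is a sum of terms $g(s_Y,s_Z)$, one per join. The function $g$ may depend on the join and its implementation. We call $C$ *admissible of degree $d$* if

- each $g$ is a polynomial of degree at most $d$ with nonnegative coefficients, and
- $g(a,b)\ge a+b$ for equi-joins, and $g(a,b)\ge a+b+ab$ for other joins.

Nested loop costs are admissible. For equi-joins, so are the sum of input and intermediate result sizes and, in suitable units, the two cost functions of [12, Thm. 3.5]. The cost of writing the final result is common to all plans and is omitted. The search space may forbid any splits or implementations, and OPT is the least cost in it.

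**Time.** We count every step of the optimizer. Each of the following is one step: an estimator call, access to a tuple by row number, a test of $u\in J_X$, a hash table operation, a real arithmetic operation including powers, and drawing a uniform or Poisson variable.

## 3. WHAT DOES Q BUY?

Our upper bounds rest on the following proposition, which is proved in Section 4.

PROPOSITION 3.1. *Let an additive estimator have q-error of order $k\ge1$ at most $q$. Let $m=|X|$ and $\theta=\min(k,m)/m$. Given $q$, a plan $P$ for $X$, and a number $T\ge1$, one can compute a random number $S\ge0$ with*

$$\mathbb E S=s_X,\qquad \mathbb E S^2\le 6^m q^2s_X^2 .$$

*If $P$ is $T$-bounded, the expected time is $2^{O(n)}q^2\,T^{1-\theta}\log N$. For $k=1$, the factor $q^2$ in the time is absent.*

The accuracy does not depend on $P$ or $T$. A poor choice only costs time.

### 3.1 Near-Optimal Plans

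THEOREM 3.2. *Let $C$ be admissible of degree $d$, let $1\le k\le n-1$, and let $0<\varepsilon\le1$. Suppose that the q-error of order $k$ is at most a known number $q$. There is an optimizer that, with probability at least $0.9$, returns a plan $\tilde P$ with*

$$C(\tilde P)\le(1+\varepsilon)\,\mathrm{OPT}$$

*within*

$$2^{O(n)}\,q^c\,(d/\varepsilon)^2\;\mathrm{OPT}^{\,1-k/(n-1)}\,(\log \mathrm{OPT})^{O(1)}$$

*steps. One can take $c=12$ for arbitrary estimators, $c=4$ for additive ones, and $c=2$ for additive ones with $k=1$.*

PROOF. We treat additive estimators here and the others in Appendix A. Put $\gamma=(1+\varepsilon)^{1/(2d)}\le\sqrt2$. A relative error of at most $\varepsilon/(4d)$ implies a q-error of at most $\gamma$.

The optimizer works in phases $j=1,2,\dots$, with $T=2^j$ and $\eta=3^{-n}/(100j^2)$.

*Trials.* A *trial* of a plan for $X$ applies Proposition 3.1 with parameter $4T$. It returns the median of $O(\log(1/\eta))$ averages, each of $O(6^nq^2d^2/\varepsilon^2)$ independent runs. By the inequalities of Chebyshev and Chernoff, this value is within a factor $\gamma$ of $s_X$ with probability at least $1-\eta$.

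We cut a trial off after $1/\eta$ times the expected time guaranteed for $4T$-bounded plans. Call the trial *bad* if its uncut value would be off by more than $\gamma$, or if it is cut off although its plan is $4T$-bounded. A trial is bad with probability at most $2\eta$.

*A phase.* Each phase *certifies* some proper subsets $X$ of the relations, giving each a plan $P_X$ and an estimate $\tilde s_X$.

1. Certify each relation with at most $T$ tuples, using its exact size.
2. Go through the other proper subsets $X$ by increasing size. For each split of $X$ into certified sets $Y$ and $Z$, run a trial of $P_Y\bowtie P_Z$. If it returns a value and the resulting estimate of $p(Y,Z)$ is at most $2T$, certify $X$ with this plan and value, and move on to the next set.
3. Let $\tilde C$ be the cost under the estimates $\tilde s$. By dynamic programming, find a plan $\tilde P$ in the search space that minimizes $\tilde C$ among those whose non-root nodes are all certified. If it exists and $\gamma^d\tilde C(\tilde P)\le T$, return it.

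A phase has at most $3^n$ trials. With probability at least $0.96$, no trial in any phase is bad, and we assume this from now on.

*Correctness.* Estimates of $p(Y,Z)$ are correct within $\gamma^2\le2$. Hence every $P_X$ is $4T$-bounded.

If a plan has cost at most $T$, all its non-root nodes get certified. Indeed, by admissibility its leaves have size at most $T$ and its non-root joins have $p(Y,Z)\le T$. By induction, $Y$ and $Z$ are certified, so $P_Y\bowtie P_Z$ is $4T$-bounded. Its trial is not cut off and passes the test in Step 2.

Let $P^*$ be optimal. When the optimizer stops,

$$\mathrm{OPT}\le C(\tilde P)\le\gamma^d\tilde C(\tilde P)\le T,$$

so $P^*$ took part in Step 3. The argument of [12, Thm. 3.5] now gives

$$C(\tilde P)\le\gamma^d\tilde C(P^*)\le\gamma^{2d}C(P^*)=(1+\varepsilon)\,\mathrm{OPT}.$$

*Time.* The same inequalities show that the optimizer stops once $T\ge2\,\mathrm{OPT}$. So $T<4\,\mathrm{OPT}$ in all phases. Every trial has $m\le n-1$, hence $\theta\ge k/(n-1)$, and we may take $N\le\mathrm{OPT}$. Summing the cut-off times proves the bound. □

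The number $q$ has moved from the quality of the plan into the time needed to find it. It may even grow with the data. For fixed $n,d,\varepsilon$ and an additive estimator of order 1, planning takes time $o(\mathrm{OPT})$ whenever $q\le\mathrm{OPT}^{\beta}$ with a constant $\beta<1/(2n-2)$.

### 3.2 The Exponent Is Optimal

THEOREM 3.3. *Fix $n\ge3$, $0\le k\le n-2$, and $1\le\alpha<q$. Allow all bushy plans, with $g(a,b)=a+b+ab$. There are instances with arbitrarily large OPT, one black-box predicate, and an additive estimator whose q-error of order $k$ is at most $q$, such that the following holds. Any optimizer that finds a plan of cost at most $\alpha\,\mathrm{OPT}$ with probability $2/3$ needs, in the worst case,*

$$\Omega\big(\mathrm{OPT}^{\,1-k/(n-1)}\big)$$

*evaluations of that predicate. This holds even if all other steps are free. The constant depends on $n$, $q$, and $\alpha$.*

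PROOF. Choose an integer $D_0$ so large that $F=\lfloor qD_0\rfloor$ and $D_1=\lfloor q^2D_0\rfloor$ satisfy

$$F>\alpha(D_0+3n),\qquad D_1>\alpha(F+3n).\tag{1}$$

Let $b>\max(n,D_1)$ be a prime and let $\ell=n-1$. Call $R_1,\dots,R_\ell$ the *core*, and let $V$ be the product of their sizes.

*The instances.* We need a map $\sigma$ from the tuples over the core onto $M=V^{1-k/\ell}$ values, with two properties:

- (a) $|R_1|\,M\le V$ and $M\ge b$;
- (b) after any $k$ or fewer components are fixed, all $M$ values remain equally frequent.

For $k\ge1$, let each core relation be the field $\mathbb F_b$, and put $\sigma(u)=Hu$ with $H=(j^i)_{0\le i<\ell-k,\;1\le j\le\ell}$. Any $\ell-k$ columns of $H$ form an invertible Vandermonde matrix, which gives (b). For $k=0$, give $R_1$ one tuple and the other core relations $b$ tuples each, and let $\sigma$ be a bijection. Property (a) holds in both cases.

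The black-box predicate is $\sigma(u)\in\Sigma$, where $\Sigma$ is a uniformly random set of $D\in\{D_0,D_1\}$ values. The relation $R_n$ has $M$ tuples. A fixed, public predicate joins each tuple of $R_1$ with exactly $F$ of them.

*The estimator.* Let $z$ be a tuple over at most $k$ relations. If $X$ does not contain the core, $f_X(z)$ does not depend on $\Sigma$. Otherwise, by (b), it equals $D$ times a number that does not depend on $\Sigma$. (If $z$ fixes a tuple of $R_n$, sum over the partners of that tuple in $R_1$.) The estimator replaces $D$ by $qD_0$ and sums over boxes. It has q-error at most $q$ and is the same for all instances.

*The plans.* The join of the core has $DV/M$ tuples. Say that a plan has *type A* if its last join combines the core with $R_n$. Such a plan costs at least $DV$, and a left-deep one costs at most $(D+3n)V$.

In any other plan, neither input of the last join contains the core. The product of their sizes is then $FV$ or $MV$, so the plan costs at least $FV$. By (a), the left-deep order $R_1,R_n,R_2,\dots,R_\ell$ costs at most $(F+3n)V$.

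Hence $\mathrm{OPT}=\Theta(V)$. By (1), a plan within the factor $\alpha$ must have type A if $D=D_0$, and must not have type A if $D=D_1$.

*The optimizer.* Suppose that it succeeds within $t$ evaluations with probability $2/3$ on every instance. Compare it with the run in which all evaluations return false. During the first $t$ evaluations, the two differ with probability at most $tD_1/M$. So the all-false run returns each of the two kinds of plan with probability at least $2/3-tD_1/M$. It follows that $t\ge M/(6D_1)$. □

For $k=0$ the bound is $\Omega(\mathrm{OPT})$. Sublinear planning therefore needs a stronger hypothesis than that of [12].

### 3.3 Outliers

A bound on the maximum q-error is hard to obtain in practice. For order 1, a quantile suffices.

THEOREM 3.4. *Let $k=1$ and let the estimator be additive and nonnegative. Theorem 3.2, with $c=2$, remains true if the bound on the q-error is replaced by the following conditions for every $X$, where $\delta=\varepsilon/(64d)$:*

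- *(i) $\hat f_X(R_i)\le q\,s_X$ for all $i\in X$;*
- *(ii) all but $\delta s_X$ tuples $u\in J_X$ satisfy $\hat f_X(u_i)\ge f_X(u_i)/q$ for all $i\in X$.*

Here, individual overestimates matter only through their total, and dangling tuples need not be recognized. The proof is at the end of Section 4.2.

## 4. REFINING AN ESTIMATE

We now prove Proposition 3.1. Section 4.1 chooses the sampling rates, and Section 4.2 shows how to sample at these rates. Section 4.3 explains the choice informally.

Fix $X$, and write $m=|X|$ and $s=s_X$. Replacing $k$ by $\min(k,m)$, we have $\theta=k/m$. The estimator reveals whether $s=0$, so assume $s>0$.

### 4.1 Characterization of the Sampling Rates

The *share* of a tuple $u$ over a subset of $X$ is $\mu(u)=f_X(u)/s$. Restricting a tuple can only increase its share, and the empty tuple has share 1. For a box $E$ over $B$ with $|B|\le k$, the estimated share is

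$$\hat\mu(E)=\hat f_X(E)\Big/\hat f_X\Big(\prod_{i\in B}R_i\Big).$$

In particular, $\hat\mu(z)\ge\mu(z)/q^2$ for each tuple $z$ over $B$.

Let $W\subseteq X$ be nonempty. Put $\mathcal B_W=\{W\}$ if $|W|\le k$. Otherwise, let $\mathcal B_W$ consist of all $k$-element subsets of $W$. Each relation of $W$ lies in the same number $r$ of these sets. For a tuple $u$ over $W$, define

$$\Phi(u)=\prod_{B\in\mathcal B_W}\hat\mu(u_B)^{1/r},\qquad \rho(u)=\Phi(u)^{\theta}.$$

We will sample $u$ at rate $\rho(u)$. Since $|\mathcal B_W|/r=\max(|W|,k)/k$ and $\hat\mu(u_B)\ge\mu(u)/q^2$, the rates are not too small:

$$\rho(u)\ \ge\ \big(\mu(u)/q^2\big)^{\max(|W|,k)/m}.\tag{2}$$

The next lemma shows that they are not too large. Its inequality is a case of Finner's [6], and its proof is the box splitting used in join sampling [2, 5].

LEMMA 4.1. *There is a procedure, called a* descent, *that takes $2^{O(n)}\log N$ steps and returns each tuple $u$ over $W$ with probability exactly $\Phi(u)$, and otherwise nothing. In particular, $\sum_u\Phi(u)\le1$.*

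PROOF. Extend $\Phi$ by the same formula to products $E$ of row ranges. The full product has $\Phi=1$. Halve the range of one relation, splitting $E$ into $E'$ and $E''$. Exactly $r$ factors change, so additivity and Hölder's inequality give $\Phi(E')+\Phi(E'')\le\Phi(E)$.

Move to $E'$ with probability $\Phi(E')/\Phi(E)$, move to $E''$ with probability $\Phi(E'')/\Phi(E)$, and give up otherwise. Repeat, taking the relations in a fixed order, until one tuple remains. The probabilities telescope. □

By Hölder's inequality, every set $U$ of at most $T$ tuples over $W$ satisfies

$$\sum_{u\in U}\rho(u)\le|U|^{1-\theta}\Big(\sum_u\Phi(u)\Big)^{\theta}\le T^{1-\theta}.\tag{3}$$

The products $\Phi(a)\Phi(b)$, with $a$ over $Y$ and $b$ over $Z$, also sum to at most 1. So every set $U$ of at most $T$ such pairs satisfies

$$\sum_{(a,b)\in U}\rho(a)\rho(b)\le T^{1-\theta}.\tag{4}$$

### 4.2 Sampling Algorithm

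Figure 1 computes a multiset $L_W$ of tuples from $J_W$ for a node $W$ of $P$. A tuple $u$ is *heavy* if $\Phi(u)>1/T$ and *light* otherwise. We run the algorithm at the root. With $\nu(u)$ denoting the multiplicity of $u$ in its list, the estimate is

$$S=\sum_{u\in J_X}\nu(u)/\rho(u).$$

Here and below, $0/0=0$.

> **Algorithm.** (Computing $L_W$)
>
> 1. If $W$ has two children $Y$ and $Z$ with at least $k$ relations each, compute $L_Y$ and $L_Z$ independently and join them. For each pair of copies $a,b$ with $ab\in J_W$, insert $\mathrm{Poisson}\big(\rho(ab)/(\rho(a)\rho(b))\big)$ copies of $ab$.
>
> 2. Otherwise, choose $Y$ and $Z$ as follows. If $|W|\le k$, put $Z=W$ and $Y=\emptyset$, and let $L_Y$ hold the empty tuple once, with $\rho=1$. If $|W|>k$, let $Z$ be a child with fewer than $k$ relations, let $Y$ be the other child, and compute $L_Y$. Then do both of the following.
>
>    (a) Run $\mathrm{Poisson}(T^{1-\theta})$ descents over $W$. Whenever one returns a heavy $u\in J_W$, insert it with probability $(T\Phi(u))^{\theta-1}$.
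>
>    (b) For each copy $a$ in $L_Y$, let $E_a$ be the box of all tuples over $Z$, restricted in the case of an equi-join to those matching $a$ on the join attributes. Put $\lambda=qT^{-\theta}/\rho(a)$. Draw $\mathrm{Poisson}(\lambda\hat f_Z(E_a))$ tuples $z$ from $E_a$, with probabilities proportional to $\hat f_Z(z)$. Whenever $az$ is a light tuple of $J_W$, insert it with probability $\rho(az)T^{\theta}/(q\hat f_Z(z))$.

**Figure 1: Sampling an intermediate result at rate $\rho$.**

Step 2(b) uses the estimates for the subquery $Z$ itself, and it draws by halving row ranges. For $z\in J_Z$ we have $f_Z(z)=1$, hence $q\hat f_Z(z)\ge1$. Light tuples have $\rho\le T^{-\theta}$. So all insertion probabilities are at most 1.

PROOF OF PROPOSITION 3.1. *Mean.* Condition on the input lists of a node $W$. By Poisson thinning, the multiplicities $\nu(u)$, $u\in J_W$, are independent Poisson variables with means

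$$\rho(u)\,\frac{\nu(u_Y)}{\rho(u_Y)}\,\frac{\nu(u_Z)}{\rho(u_Z)},\qquad \rho(u),\qquad \rho(u)\,\frac{\nu(u_Y)}{\rho(u_Y)}\tag{5}$$

in Steps 1, 2(a), and 2(b), respectively. By induction, $\mathbb E\nu(u)\le\rho(u)$, with equality if all restrictions of $u$ have positive rates. By (2), equality holds for all restrictions of tuples of $J_X$. Hence $\mathbb ES=s$.

*Second moment.* Fix $u,u'\in J_X$. Let $G$ be the set of relations on which they agree, and put $\Lambda=q^2/\mu(u_G)\ge1$. For a node $W$ whose list is computed, define

$$F_W=\frac{\mathbb E[\nu(u_W)\,\nu(u'_W)]}{\rho(u_W)\,\rho(u'_W)},\qquad F_\emptyset=1.$$

Let $e_W=1/\rho(u_W)$ if $W\subseteq G$, and $e_W=0$ otherwise. If $W\subseteq G$, then $\mu(u_W)\ge\mu(u_G)$. So in both cases (2) gives

$$e_W\le\Lambda^{\max(|W|,k)/m}.$$

A Poisson variable with mean $x$ has second moment $x^2+x$. Therefore (5) yields

$$F_W=F_YF_Z+e_W\ \text{ in Step 1},\qquad F_W\le\max(1,F_Y)+e_W\ \text{ in Step 2}.$$

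We claim that

$$F_W\le(3^{|W|}-1)\,\Lambda^{\max(|W|,k)/m}.\tag{6}$$

There are three cases.

- If $|W|\le k$, then $F_W\le1+e_W\le2\Lambda^{k/m}$.
- In Step 2 with $|W|>k$, we have $\max(|Y|,k)\le|W|$. By induction, $F_W\le3^{|Y|}\Lambda^{|W|/m}$.
- In Step 1, both children have at least $k$ relations, so their exponents add up to $|W|/m$. Moreover, $(3^{|Y|}-1)(3^{|Z|}-1)+1\le3^{|W|}-1$.

This proves (6). At the root it gives $F_X\le3^mq^2/\mu(u_G)$. For fixed $u$ and $G$, at most $s\,\mu(u_G)$ tuples $u'$ agree with $u$ exactly on $G$. Consequently,

$$\mathbb ES^2\le\sum_{u\in J_X}\ \sum_{G\subseteq X}s\,\mu(u_G)\,\frac{3^mq^2}{\mu(u_G)}=6^mq^2s^2.$$

*Time.* Let $P$ be $T$-bounded. By (3), each list has expected length at most $T^{1-\theta}$. By (4), the same bound holds for the expected number of pairs inspected in Step 1. It also bounds the expected number of descents in Step 2(a). The expected number of draws in Step 2(b) is at most

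$$\sum_{a\in J_Y}qT^{-\theta}\hat f_Z(E_a)\le q^2T^{-\theta}\sum_{a\in J_Y}|J_Z\cap E_a|\le q^2T^{1-\theta}.$$

Here the last sum equals $p(Y,Z)$, or $s_Z$ if $Y=\emptyset$. Each of these items takes $2^{O(n)}\log N$ steps.

For $k=1$, Step 2 occurs only at the leaves, where $f_Z\equiv1$ is known. Step 2(b) can then use these exact values, with 1 in place of $q$. This removes the factor $q^2$ from the time. □

PROOF OF THEOREM 3.4. By (i) and (ii), $\hat f_X(R_i)=0$ exactly when $s=0$. For $k=1$, the time analysis above does not use the accuracy of the estimator.

Call $u\in J_X$ *good* if it satisfies the inequalities in (ii). By (i), inequality (2) holds for all restrictions of good tuples. Write $S=S'+S''$, where $S'$ is the contribution of the good tuples. The proof above gives

$$(1-\delta)s\le\mathbb ES'\le s,\qquad \mathbb ES'^2\le6^mq^2s^2,\qquad \mathbb ES''\le\delta s.$$

Consider an average of $O(6^nq^2d^2/\varepsilon^2)$ runs. With probability at least $7/8$, its first part is within $\varepsilon s/(8d)$ of $\mathbb ES'$. By Markov's inequality, with probability at least $7/8$ its second part is at most $8\delta s=\varepsilon s/(8d)$.

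The average therefore has relative error at most $\varepsilon/(4d)$ with probability at least $3/4$. This is all that the medians in the proof of Theorem 3.2 require. □

### 4.3 Intuition behind the Algorithm

Take $k=1$. It is tempting to sample each base tuple in proportion to its share. But a result tuple survives only if all $m$ of its components do. The rates multiply, and the sample is usually empty.

Taking the $m$-th root repairs this. A product of $m$ such roots is still at least the smallest of the shares. Yet the root shrinks every intermediate result of size $T$ to $T^{1-1/m}$, however skewed it is.

An estimator of order $k$ knows the shares of groups of $k$ components. About $m/k$ groups cover a result tuple, so the exponent can be raised to $k/m$. Step 2 handles the places where the plan cuts through a group. There, heavy tuples are few and can be drawn from the estimator directly. Light tuples need only a low rate, so a thin sample of the join partners reaches them.

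## 5. EXAMPLES

### 5.1 A Five-Way Join

Take $n=5$, and fix $q>1$ and $0<\varepsilon<\min(1,q-1)$. Up to logarithms, the worst-case time needed to find a $(1+\varepsilon)$-optimal plan is as follows.

| order $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| time | at least OPT | $\mathrm{OPT}^{3/4}$ | $\mathrm{OPT}^{1/2}$ | $\mathrm{OPT}^{1/4}$ | 1 |

To see the effect of skew, suppose that one base tuple takes part in half of the result of some three-relation subquery. A uniform sample at a vanishing rate almost always misses it. With $k=1$, inequality (2) gives it a rate of at least $(2q^2)^{-1/3}$, whatever the size of the data.

### 5.2 Tree Queries

For tree queries, order 1 removes the polynomial dependence on the data altogether.

Root a tree and divide it into downward paths, always continuing into a largest child subtree. Let $h$ be the largest number of these paths met on a way from the root to a leaf. Then $h\le1+\log_2n$. With a suitable root, $h=1$ for chains and $h\le2$ for stars.

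THEOREM 5.1. *Let the query graph be a tree whose edges are equi-join predicates. Let an additive estimator have q-error of order 1 at most a known number $q$. For each connected $X$, one can compute an unbiased estimate of $s_X$ with variance at most $s_X^2$ in expected time*

$$O\big(n^2(4q^2)^{2h}\log N\big),$$

*where $h$ refers to the tree on $X$.*

If there are $M$ connected subsets, medians of averages need $O((d/\varepsilon)^2\log M)$ runs for each. Ordinary dynamic programming then returns, with probability $0.9$, a plan within $1+\varepsilon$ of the best plan without cross products.

PROOF. Let $X_i$ be the subtree rooted at relation $i$. Write $f_i=f_{X_i}$ and $\hat f_i=\hat f_{X_i}$ on boxes over $R_i$. For $v\in R_i$ and a child $j$, let $E_j(v)$ be the box of the partners of $v$ in $R_j$. Then $f_i(v)=\prod_jf_j(E_j(v))$.

Let $i$ be the top of a path $i_1,\dots,i_\ell$, and let $h_i$ be the value of $h$ for $X_i$. We show by induction that, for any box $E$, the number $f=f_i(E)$ has a nonnegative unbiased estimate with variance at most $f^2$. The estimate creates at most $c_i=|X_i|^2(4q^2)^{2h_i}$ *particles* in expectation, and each particle takes $O(\log N)$ steps. Put $\hat f=\hat f_i(E)$, and return 0 if $\hat f=0$.

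*Side branches.* Let $\sigma_t=\sum_j\sqrt{c_j}$, summed over the children $j$ of $i_t$ that are off the path. Given $v\in R_{i_t}$, estimate each $f_j(E_j(v))$ by an average of $r_j=\lceil2\sigma_t/\sqrt{c_j}\rceil$ independent recursive runs. Let $A$ be the product of these averages.

The product $A$ is unbiased, and $\mathbb EA^2\le2(\mathbb EA)^2$ because $\sum_j1/r_j\le1/2$. It needs at most $\sum_jr_jc_j\le3\sigma_t^2$ particles in expectation. Put

$$b_t=1+2\sigma_t,\qquad b=\sum_tb_t,\qquad K_t=2q^2b/b_t.$$

*The path.* Generation 0 is one particle with weight 1 and box $E$. A particle of generation $t-1$ with weight $w$ and box $E'$ has $\mathrm{Poisson}(K_tw\hat f_{i_t}(E')/\hat f)$ children. Each child draws $v\in E'$ with probability proportional to $\hat f_{i_t}(v)$ and computes a fresh $A$. It receives the weight $\hat fA/(K_t\hat f_{i_t}(v))$ and, if $t<\ell$, the box $E_{i_{t+1}}(v)$.

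Let $S_t$ be the sum over generation $t$ of weight times $f_{i_{t+1}}(\text{box})$, where the last factor is 1 for $t=\ell$. Then $S_0=f$, and we return $S_\ell$. The formulas for compound Poisson sums give

$$\mathbb E[S_t\mid\text{past}]=S_{t-1},$$

$$\mathrm{Var}[S_t\mid\text{past}]\le\frac{2\hat f}{K_t}\sum_{(w,E')}w\sum_{v\in E'}\frac{f_{i_t}(v)^2}{\hat f_{i_t}(v)}\le\frac{2q\hat f}{K_t}\,S_{t-1}.$$

Hence $\mathbb ES_\ell=f$ and $\mathrm{Var}\,S_\ell\le2q^2f^2\sum_t1/K_t=f^2$.

Generation $t$ has at most $K_tqf/\hat f\le q^2K_t$ particles in expectation. Together with its side branches, each accounts for at most $1+3\sigma_t^2\le b_t^2$ particles. The expected total is therefore at most

$$1+q^2\sum_tK_tb_t^2=1+2q^4b^2\le(2q^2b)^2.$$

Since $b\le2|X_i|(4q^2)^{h_i-1}$, this is at most $c_i$. □

## 6. RELATED WORK

The q-error and the $q^4$ bound are due to Moerkotte, Neumann, and Steidl [12]. A recent study [11] examines when the q-error predicts plan quality, and it points out how loose that bound becomes for large errors.

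Several methods consult the data during optimization. Trummer [14] obtains exact cardinalities by executing plans. Trummer and Koch [15] sample predicate selectivities until a plan is probably near-optimal. Wu, Naughton, and Singh [17] re-optimize on samples, with a guarantee that presumes the sampled costs to be faithful. Other methods adapt during execution. SpillBound [8] loses a factor $D^2+3D$ for $D$ independent uncertain selectivities. SkinnerDB [16] bounds its regret against left-deep plans under simplifying assumptions. We know of no earlier result that turns a q-error bound of low order into a $(1+\varepsilon)$-optimal plan on arbitrary data in time sublinear in OPT.

The closest idea is that of Sinclair and Jerrum [13]. For self-reducible problems, coarse counts at all nodes of the search tree can be refined into accurate ones. Applied to a join, this asks for estimates with all relations constrained, which is the endpoint $k=n-1$ of Theorem 3.2. For additive estimators, that endpoint is ordinary importance sampling. Appendix A uses their principle.

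Zhao et al. [18] guide join sampling by upper bounds on the frequencies of tuples. Predictions of heavy edges have been used to count short cycles in streams [4]. Without an estimator, join sizes can be approximated in time proportional to the worst-case output size divided by the actual one [2, 5, 9], or in terms of a certificate size [1]. These bounds are not expressed in the cost of the best plan. Lemma 4.1 adapts the sampler of [2, 5]. Splitting and thinning weighted samples goes back to Kahn and Harris [7]. The chain case of Theorem 5.1 is a standard analysis of that method, and tree-structured variants appear in [10].

What we add are the rates $\Phi^{k/m}$, their realization along an arbitrary plan, the variance bound (6), and the matching lower bound.

## 7. CONCLUSION

A bounded q-error guarantees more than a bounded loss. If the bound holds under selections on $k\ge1$ relations, the loss can be reduced to $1+\varepsilon$. For fixed $n$, $q$, and $\varepsilon$, this takes time $\mathrm{OPT}^{1-k/(n-1)}$ up to logarithms, and with black-box predicates the exponent is optimal.

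Several questions remain open. Our lower bound does not apply to pure equi-joins, where Theorem 5.1 shows that structure can help a great deal. The powers of $q$ and the factor $2^{O(n)}$ have not been optimized, and the algorithms have not been evaluated experimentally. Plans with grouping or duplicate elimination are not covered.

## APPENDIX

## A. ESTIMATORS THAT ARE NOT ADDITIVE

We complete the proof of Theorem 3.2. Let $\hat h$ be any estimator whose q-error of order $k$ is at most $q$. We omit the subquery from the notation. Define

$$\hat f(E)=\sum_{z\in E}\hat h(\{z\}).$$

Then $\hat f$ is additive, has q-error at most $q$, and is within a factor $q^2$ of $\hat h$. We approximate $\hat f$ well enough to run Figure 1 with it. Put $H=n\lceil\log_2N\rceil$ and $\xi=1/(2H)$.

**Approximating a sum.** If $\hat h(E)=0$, then $\hat f(E)=0$. Otherwise, halving row ranges turns $E$ into a tree of boxes of depth at most $H$. Place $\mathrm{Poisson}(K)$ particles at $E$. Each particle at a box $E'$ sends $\mathrm{Poisson}(\hat h(E'')/\hat h(E'))$ particles to each half $E''$. Return $\hat h(E)/K$ times the number of particles at the leaves.

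The expected number of particles at $E'$ is $R(E')=K\hat h(E')/\hat h(E)$. So the returned value has mean $\hat f(E)$. Applying the Poisson second moment along common ancestors shows that its variance is

$$\sum_{E'}\frac{\hat f(E')^2}{R(E')}\le\frac{(H+1)\,q^4\hat f(E)^2}{K}.$$

The expected total number of particles is at most $K(H+1)q^4$.

Take $K=O(Hq^4/\xi^2)$, and cut a run off at 100 times its expected time bound. With probability at least $3/4$, a run returns a value within a factor $e^\xi$ of $\hat f(E)$. Let $\tilde f(E)$ be the median of $O(n\log N)$ runs. It is computed on first use and then stored. On single tuples we use the exact value $\hat f$.

The optimizer can request at most $N^{O(n)}$ different sums. With probability at least $0.99$, all the values $\tilde f$ are accurate, and we regard them as fixed in advance. Each costs $q^8(n\log N)^{O(1)}$ steps.

**Using the approximations.** Define $\tilde\Phi$ from $\tilde f$ as in Section 4.1. A split now satisfies

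$$\tilde\Phi(E')+\tilde\Phi(E'')\le e^{2\xi}\tilde\Phi(E).$$

Multiply all transition probabilities of the descent by $e^{-2\xi}$. It then reaches $u$ with a known probability of at least $\tilde\Phi(u)/e$. A final rejection makes this probability exactly $\tilde\Phi(u)/e$.

So Lemma 4.1 holds for $\Phi=\tilde\Phi/e$, and (2) holds with $e^2q^2$ in place of $q^2$.

In the same way, a draw in Step 2(b) can return each $z$ with probability exactly $\hat f_Z(z)/(e\tilde f_Z(E_a))$. Making $\mathrm{Poisson}(e\lambda\tilde f_Z(E_a))$ draws leaves the distribution (5) unchanged.

Proposition 3.1 therefore holds with constant factors lost in the variance and in the number of operations. Each operation now costs an additional factor $q^8(n\log N)^{O(1)}$. This gives $c=12$, with a total failure probability of at most $0.05$. □
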